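# The Memory Cost of Constant Regret in Misspecified Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory is needed for constant regret in reinforcement learning (RL). Zhang, Fan, He and Gu (2024) showed that a $d$-dimensional linear Markov decision process (MDP) with a suboptimality gap can be learned with regret independent of the number of episodes, provided the misspecification $\zeta$ is below roughly $d^{-1/2}$. Their algorithm stores $d\times d$ matrices. We prove that nearly quadratic memory is necessary for this guarantee, and we determine what remains possible with less. For fixed horizon, gap and weight norm, and $\zeta\le cd^{-1/2}$, the memory needed for a constant regret bound polynomial in $d$ is $\tilde\Theta(d+d^3\zeta^2)$ bits. The lower bound holds for randomized learners, two actions and initial states fixed in advance. At the misspecification level of Zhang et al., it shows that $d^{2-\alpha}$ bits force regret $\exp(\tilde\Omega(d^\alpha))$ for every $\alpha\in(0,1]$. The matching upper bound uses a small random sketch whose failure probability does not grow with the length of the run.

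## 1 Introduction

An agent that runs indefinitely should make few mistakes in total, and it must do so with a fixed amount of storage. The first requirement has been met for linear MDPs. Zhang et al. (2024) introduced `Cert-LSVI-UCB`, which has high-probability regret $\tilde O(d^3H^5/\Delta)$ over any number of episodes whenever $\zeta\le\tilde O(\Delta/(\sqrt dH^2))$. Here $H$ is the horizon and $\Delta$ is the minimal gap. Comparing with known lower bounds, they identified $\zeta\approx\Delta/\sqrt d$ as the boundary of efficient learning, up to factors of $H$.

Their algorithm decides where to explore using a quantized inverse covariance matrix for every stage and phase. These matrices have $d^2$ entries, although an optimal policy is described by only $d$ numbers per stage. This suggests the following question:

> *Can constant regret be achieved with less than quadratic memory, and how much misspecification can then be tolerated?*

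We show that memory and misspecification obey a sharp tradeoff. Our contributions are as follows.

- We prove that a learner with $M$ bits and constant regret $R\Delta$ must satisfy
$$M+Hd\ \gtrsim\ \min\Big\{Hd^2,\ \frac{H^3d^3\zeta^2}{\Delta^2\log R}\Big\}.$$
For fixed $H$, no sketch, ensemble or other compression to $d^{2-\alpha}$ bits can therefore preserve the guarantee of `Cert-LSVI-UCB`.
- We give an algorithm, `Sketch-MC`, that matches the dependence on $d$ and $\zeta$ up to logarithms. The tolerable misspecification thus rises from $d^{-1}$ with near-linear memory to $d^{-1/2}$ with quadratic memory.

**Notation.** We write $[n]=\{1,\dots,n\}$, and logarithms are natural. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The uniform probability measure on the unit sphere $S^{n-1}$ is $\sigma$. A tilde hides logarithmic factors.

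## 2 Related Work

| Result | Memory | Misspecification | Constant regret |
|---|---|---|---|
| Zhang et al. (2024) | at least $d^2$ numbers | $\tilde O(d^{-1/2})$ | polynomial in $d$ |
| Du et al. (2020); Lattimore et al. (2020) | unrestricted | $\tilde\Omega(d^{-1/2})$ | superpolynomial |
| Theorem 5.1 | $M$ bits | $\tilde\Omega(\sqrt M\,d^{-3/2})$ | superpolynomial |
| Theorem 5.2 | $M$ bits | $\tilde O(\sqrt M\,d^{-3/2})$ | polynomial in $d$ |

*Table 1: Thresholds for fixed horizon and gap. The last two rows also fix the weight norm and take $\tilde\Omega(d)\le M\le cd^2$.*

**Gap-dependent regret and misspecification.** He et al. (2021) proved logarithmic regret for linear MDPs. Papini et al. (2021) obtained constant regret under a diversity condition, which Zhang et al. (2024) removed. Zhang, Zheng and Xue (2026) improved the leading term of the logarithmic bound to $\tilde O(d^2H^3/\Delta)$. The $\sqrt d$ amplification of misspecification comes from Du et al. (2020) and Lattimore et al. (2020), and Zhang et al. (2023) related it to the gap in contextual bandits. These works do not restrict memory.

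**Learning with bounded memory.** Raz (2016) proved that learning parities needs quadratic memory or exponentially many samples. Sharan et al. (2019) and Brown et al. (2022) showed that large memory is needed for near-optimal sample complexity in regression and classification.

The closest lower bound is that of Dagan et al. (2019): finding a linear separator in one pass needs $\Omega(d^2)$ bits at margin $d^{-1/2}$. As they note, the perceptron still makes few online mistakes there. Our bound concerns regret, is exponential, and holds at constant gap.

On the algorithmic side, Kuzborskij et al. (2019) sketch the covariance matrix, with regret depending on its spectral tail. Janz et al. (2024) analyze ensembles of order $d\log K$ vectors, and John et al. (2024) study space-efficient variants of LSVI-UCB. We know of no earlier tradeoff between memory and the misspecification threshold for constant regret.

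**Techniques we build on.** Our lower bound adapts the counting argument for approximate membership testers (Carter et al., 1978) and its isoperimetric form for distance-sensitive Bloom filters (Goswami et al., 2017). Our detector is a linear relative of random network distillation (Burda et al., 2019), and its analysis uses the stability of subgradient descent (Bassily et al., 2020). Using a gap to make Monte Carlo labels unbiased goes back at least to Du et al. (2019).

## 3 Preliminaries

We consider episodic MDPs with horizon $H$, a finite action set, rewards $r_h(s,a)\in[0,1]$ and transitions $\mathbb P_h$. The initial states $s_1^1,s_1^2,\dots$ form an arbitrary sequence fixed in advance. If $\pi^k$ is the policy of episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

**Assumption 3.1** ($\zeta$-approximate linear MDP; Jin et al., 2020). There are features $\phi(s,a)\in\mathbb R^d$ of norm at most $1$, and vectors $\theta_h$ and $\mathbb R^d$-valued measures $\mu_h$ of norm at most $\sqrt d$, such that for all $h,s,a$,
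$$|r_h(s,a)-\langle\phi(s,a),\theta_h\rangle|\le\zeta,\qquad \|\mathbb P_h(\cdot|s,a)-\langle\phi(s,a),\mu_h(\cdot)\rangle\|_{\rm TV}\le\zeta .$$

By Lemma C.1 of Jin et al. (2020), the weights $w_h^*=\theta_h+\int V^*_{h+1}\,\mathrm d\mu_h$ satisfy
$$|Q_h^*(s,a)-\langle\phi(s,a),w_h^*\rangle|\le2H\zeta.\tag{1}$$

**Definition 3.2** (Instance class). The class $\mathfrak M(d,H,\zeta,\Delta,B)$ consists of the MDPs satisfying Assumption 3.1 in which $\|w_h^*\|\le B$ and every gap $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$ is either zero or at least $\Delta$. We take $B\ge H\ge\Delta$.

Zhang et al. (2024) allow $B=2H\sqrt d$. Our hard instances need only $B=3H$.

**Definition 3.3** ($M$-bit learner). Between episodes the learner retains a string $\omega\in\{0,1\}^M$. It has free access to the class parameters, the episode number and an unlimited random tape. From these, $\omega$ and $s_1^k$, it selects a deterministic policy $\pi^k$. After the episode it computes the next string, also using the observed trajectory. Computation within an episode is unrestricted. A state is observed together with its features, but the learner is not given a list of the states of the MDP.

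## 4 Proposed Constructions

### 4.1 Hard instances

Let $\Delta\le H/16$, $n=d-3$ and $J=\lceil H/2\rceil$. Set $\alpha_h=4\Delta/(H-h+1)$ for $h\le J$ and $\alpha_h=0$ otherwise, so that $\alpha_h\le8\Delta/H\le1/2$. Fix a finite set of *contexts* $\mathcal X\subset S^{n-1}$. The actions are $0$ and $1$, and there are three kinds of state.

- The absorbing states $\mathsf{good}$ and $\mathsf{bad}$ pay $1$ and $0$ per step.
- A *relay state* $(j,x)$, with $2\le j\le J$ and $x\in\mathcal X$, pays $0$. Under either action it moves to $(j-1,x)$ with probability $\zeta/2$ and otherwise to $\mathsf{bad}$.
- A *test state* $(1,x)$ pays $p$, then moves to $\mathsf{good}$ with probability $p$ and otherwise to $\mathsf{bad}$. At stage $h$, action $0$ has $p=\frac12+\frac{\alpha_h}2$ and action $1$ has $p=\frac12+\alpha_hf_h(x)$.

An episode starting at $(h,x)$ reaches its test at stage $h$ with probability $(\zeta/2)^{h-1}$.

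The *null instance* $\mathcal M_0$ has $f_h\equiv0$ for all $h$. For $h^*\le J$ and a unit vector $v$, the *alternative* $\mathcal M_{h^*,v}$ changes only $f_{h^*}$, to
$$f_{h^*}(x)=\langle v,x\rangle\,\mathbb 1\big[|\langle v,x\rangle|>\eta\big],\qquad \eta=\min\Big\{\frac{H\zeta}{16\Delta},\frac14\Big\}.$$
Its state space omits the contexts with $\langle v,x\rangle\in(1/4,3/4)$.

### 4.2 Main algorithm: `Sketch-MC`

The algorithm has a sketch width $m\le d$. Define
$$\beta=\frac\Delta{4B},\qquad \varepsilon=\frac{\Delta\beta^2\sqrt m}{10^6d},\qquad \Lambda=\lceil10^{28}H^2d^5\beta^{-12}\rceil,\qquad N_h=\Lambda^{H-h+1}.$$
Every stored number is rounded toward zero to a multiple of $\kappa=\Lambda^{-2H}$. We have not optimized the constants.

**Algorithm 1** (`Sketch-MC`)

1. Set $w_h=0$ for all $h$.
2. Begin an *epoch*. For each $h$, start a fresh copy of `Detect`$(N_h)$ and set $u_h=g_h=0$ and $P_h=0$.
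3. Play an episode. At stage $h$, give $s_h$ to detector $h$. If it flags the state, play the action it returns. Otherwise play $\arg\max_a\langle w_h,\phi(s_h,a)\rangle$.
4. For each flagged stage $h$, let $x=\phi(s_h,a_h)$, $y=\sum_{j\ge h}r_j-\langle w_h,x\rangle$ and $p=\langle u_h,x\rangle$. With $\Pi_B$ the projection onto the ball of radius $B$, update
$$u_h\leftarrow\Pi_B\big(u_h+N_h^{-1/2}(y-p)x\big),\qquad g_h\leftarrow g_h+\frac{px}{N_h},\qquad P_h\leftarrow P_h+\frac{p^2}{N_h}.$$
5. If every $P_h<3\varepsilon^2$, go to step 3. Otherwise set $w_h\leftarrow w_h+g_h/2$ for each $h$ with $P_h\ge3\varepsilon^2$, reset to zero any $w_h$ of norm above $2B$, and go to step 2.

The vector $u_h$ predicts the error of $w_h$ on flagged features. When these predictions are large, $g_h$ points toward $w_h^*$, and step 5 is a perceptron-type update.

### 4.3 Subroutine: `Detect`

Set $F=4\sqrt{dm}$, $\tau=\beta\sqrt m/25$ and $\gamma=F^2/(N\tau)$.

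**Algorithm 2** (`Detect`$(N)$)

1. Draw a standard Gaussian matrix $G\in\mathbb R^{d\times m}$ conditioned on $\|G\|_{\rm op}\le4\sqrt d$, and store $U\leftarrow G$.
2. On receiving a state $s$, find the action whose feature $x=\phi(s,a)$ maximizes $\|U^\top x\|$, breaking ties in a fixed order.
3. If $\|U^\top x\|>\tau$, flag $s$, return this action, and update $U\leftarrow U-\gamma\,xx^\top U/\|U^\top x\|$.

The detector never sees rewards.

## 5 Memory Bounds for Constant Regret

**Theorem 5.1** (Lower bound). There are absolute constants $c,C>0$ with the following property. Let $d\ge C\log(2H)$, $0<\Delta\le H/16$, $0<\zeta\le1$ and $R\ge2$. Suppose an $M$-bit learner satisfies
$$\Pr[\mathrm{Regret}(K)>R\Delta]\le1/3$$
for every two-action MDP in $\mathfrak M(d,H,\zeta,\Delta,3H)$, every sequence of initial states and every $K$. Then $M\ge cd$, and
$$M+Hd\ \ge\ c\min\Big\{Hd^2,\ \frac{H^3d^3\zeta^2}{\Delta^2\log R}\Big\}.\tag{2}$$

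**Theorem 5.2** (Upper bound). Let $\delta\in(0,1)$ and $\iota=\log(2dHB/\Delta)$. For a large absolute constant $C$, set
$$m=\Big\lceil C\Big(H\iota+\log\frac1\delta+\frac{d^2H^2B^4\zeta^2}{\Delta^6}\Big)\Big\rceil,$$
and suppose $m\le d$. Then `Sketch-MC` uses $O(H^2dm\iota)$ bits. For every MDP in $\mathfrak M(d,H,\zeta,\Delta,B)$ and every sequence of initial states, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)\le(2dHB/\Delta)^{O(H)}\quad\text{for all }K.$$

Taking $R$ polynomial in $d$ in the first theorem and $\delta=1/3$ in the second gives the tradeoff.

**Corollary 5.3.** Fix $H$, $\Delta\le H/16$ and $B\ge3H$. For every sufficiently large exponent $q$ there are $c',C'>0$ such that the following holds for all large $d$ and $0<\zeta\le c'/\sqrt d$. The least memory $M^*$ that guarantees regret at most $d^q$ for all $K$, with probability $2/3$, satisfies
$$c'\Big(d+\frac{d^3\zeta^2}{\log d}\Big)\le M^*\le C'\big(d\log d+d^3\zeta^2\big)\log d .$$

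**Remark 5.4.** At the level $\zeta=\tilde\Theta(\Delta/(\sqrt dH^2))$ tolerated by `Cert-LSVI-UCB`, inequality (2) gives $M+Hd\ge\tilde\Omega(d^2/H)$ for any polynomial regret bound. For fixed $H$ and $\Delta$, a learner with $d^{2-\alpha}$ bits suffers regret $\exp(\tilde\Omega(d^\alpha))$, on instances where `Cert-LSVI-UCB` guarantees $\tilde O(d^3)$. Knowing $\zeta$ and $\Delta$ does not help.

**Remark 5.5.** Misspecification is what causes the quadratic cost. For $\zeta=0$ and fixed $H,\Delta,\delta$, Theorem 5.2 uses $O(d\log^2d)$ bits, even with the full norm bound $B=2H\sqrt d$.

## 6 Technical Challenges and Proof Techniques

### 6.1 Challenge 1: Making a randomized learner overlook a new direction

Suppose all past contexts lie in a subspace. A single random vector orthogonal to that subspace detects a new direction with good probability. Subspaces alone therefore do not suggest a quadratic bound.

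**Our approach: thicken the contexts.** We show contexts from balls of radius about $\rho$ around $d/2$ random centers. A learner with constant regret must eventually stop exploring on all of these balls. Take $H=1$. If $\rho\gtrsim\sqrt M/d$, concentration of measure forces such a learner to ignore most of the sphere, including a typical direction $v$ orthogonal to the centers.

The contexts it explored have correlation about $\rho/\sqrt d$ with $v$. Misspecification of order $\Delta\rho/\sqrt d=\Delta\sqrt M\,d^{-3/2}$ erases this signal. Relay states run the same argument at $H/2$ stages at once. They deliver contexts only rarely, which suffices because the regret bound does not depend on $K$.

### 6.2 Challenge 2: Keeping a small sketch reliable forever

A union bound over episodes would make the sketch grow with $K$. The sketch also chooses its own updates, so it does not remain Gaussian.

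**Our approach: compare two initializations.** Let $e=w_h^*-w_h$. If the flagged features reveal little about $e$, then $U^\top e$ barely moves. The detector performs subgradient descent on convex losses, so two runs never drift much farther apart than they started. Together these facts show that shifting $G$ along $e$ shifts the later sketch by nearly the same amount. Only a small set of shifts can then hide a given state on which $w_h$ is inaccurate. Since there are at most $N$ flags, a union bound over the first $N+1$ such states covers the entire run.

## 7 Conclusions and Limitations

For fixed horizon, gap and weight norm, a learner with $M$ bits can achieve polynomial constant regret up to misspecification $\tilde\Theta(\sqrt M\,d^{-3/2})$, throughout the range from near-linear to quadratic memory. The threshold of Zhang et al. (2024) is the upper endpoint of this tradeoff.

**Limitations.** The two bounds match in $d$ and $\zeta$, but not in $H$ or $B/\Delta$. `Sketch-MC` serves to establish tightness: it needs the class parameters, and its regret is exponential in $H$. Its analysis does not cover adaptively chosen initial states. The lower bound uses exponentially long runs in which initial states repeat in blocks, so it does not settle the i.i.d. case.

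## References

- Ball, K. (1997). An elementary introduction to modern convex geometry. *Flavors of Geometry*.
- Bassily, R., Feldman, V., Guzmán, C., Talwar, K. (2020). Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*.
- Brown, G., Bun, M., Smith, A. (2022). Strong memory lower bounds for learning natural models. *COLT*.
- Burda, Y., Edwards, H., Storkey, A., Klimov, O. (2019). Exploration by random network distillation. *ICLR*.
- Carter, L., Floyd, R., Gill, J., Markowsky, G., Wegman, M. (1978). Exact and approximate membership testers. *STOC*.
- Dagan, Y., Kur, G., Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. *COLT*.
- Du, S., Kakade, S., Wang, R., Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Du, S., Luo, Y., Wang, R., Zhang, H. (2019). Provably efficient Q-learning with function approximation via distribution shift error checking oracle. *NeurIPS*.
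- Goswami, M., Pagh, R., Silvestri, F., Sivertsen, J. (2017). Distance sensitive Bloom filters without false negatives. *SODA*.
- He, J., Zhou, D., Gu, Q. (2021). Logarithmic regret for reinforcement learning with linear function approximation. *ICML*.
- Janz, D., Litvak, A., Szepesvári, C. (2024). Ensemble sampling for linear bandits: small ensembles suffice. *NeurIPS*.
- Jin, C., Yang, Z., Wang, Z., Jordan, M. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- John, P. G., Bhattacharyya, A., Maniu, S., Myrisiotis, D., Wu, Z. (2024). Efficient, low-regret, online reinforcement learning for linear MDPs. arXiv:2411.10906.
- Kuzborskij, I., Cella, L., Cesa-Bianchi, N. (2019). Efficient linear bandits through matrix sketching. *AISTATS*.
- Lattimore, T., Szepesvári, C., Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
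- Matoušek, J. (2002). *Lectures on Discrete Geometry*. Springer.
- Papini, M., Tirinzoni, A., Pacchiano, A., Restelli, M., Lazaric, A., Pirotta, M. (2021). Reinforcement learning in linear MDPs: constant regret and representation selection. *NeurIPS*.
- Raz, R. (2016). Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*.
- Sharan, V., Sidford, A., Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zhang, H., Zheng, Z., Xue, L. (2026). Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297.
- Zhang, W., Fan, Z., He, J., Gu, Q. (2024). Achieving constant regret in linear Markov decision processes. *NeurIPS*. arXiv:2404.10745.
- Zhang, W., He, J., Fan, Z., Gu, Q. (2023). On the interplay between misspecification and sub-optimality gap in linear contextual bandits. *ICML*.

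## Appendix A: Proof of Theorem 5.1

We generate transitions from independent uniform *coins*, one for each episode and stage. Runs on different instances share the coins and the learner's tape.

### A.1 Validity of the instances

**Lemma A.1.** The MDPs of Section 4.1 belong to $\mathfrak M(d,H,\zeta,\Delta,3H)$.

*Proof.* Use features in $\mathbb R^3\times\mathbb R^n$. Give $\mathsf{good}$ the feature $\frac12(1,1,0,0)$, and give $\mathsf{bad}$ and all relay states the feature $\frac12(1,0,0,0)$. At $(1,x)$, give action $0$ the feature $\frac12(1,\frac12,\frac12,0)$ and action $1$ the feature $\frac12(1,\frac12,0,x)$. All have norm at most $1$.

Let $v_h=v$ at the modified stage of an alternative, and $v_h=0$ otherwise. Set
$$\theta_h=2(0,1,\alpha_h,\alpha_hv_h),\qquad \mu_h=\theta_h\delta_{\mathsf{good}}+\big((2,0,0,0)-\theta_h\big)\delta_{\mathsf{bad}}.$$
Then $\|\theta_h\|\le3$, and $\mu_h$ has total variation at most $8\le\sqrt d$. The model is exact at absorbing states. It misplaces mass $\zeta/2$ at relay states, and it errs in $p$ by at most $\alpha_h\eta\le\zeta/2$ at test states. Also $w_h^*=(H-h+1)\theta_h$ has norm at most $3H$.

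The two actions are identical except at test states with $h\le J$. There $Q_h^*=(H-h+1)p$, so
$$Q_h^*((1,x),0)-Q_h^*((1,x),1)=4\Delta\big(\tfrac12-f_h(x)\big).$$
Since $f_h(x)\notin(1/4,3/4)$, this has absolute value at least $\Delta$. ∎

### A.2 The bound $M\ge cd$

Let $\mathcal X$ be a maximal set of unit vectors with pairwise inner products at most $1/4$. By Lemma C.1(a), $|\mathcal X|\ge e^{n/32}$. Draw $v$ uniformly from $\mathcal X$ and run $\mathcal M_{1,v}$, cycling $6\lceil R\rceil$ times through the initial states $(1,x)$ in a fixed order.

Each mistake costs at least $\Delta$. A uniformly chosen cycle is therefore free of mistakes with probability at least $\frac23\cdot\frac56>\frac12$. In such a cycle, $v$ is the first context at which action $1$ is played, and the feedback earlier in the cycle does not depend on $v$. Given the tape, coins and cycle number, each memory string can thus succeed for at most one $v$. Hence $2^M\ge|\mathcal X|/2$, which gives $M\ge cd$.

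### A.3 A geometric dichotomy

From now on, suppose that (2) fails. Define
$$\ell=\lfloor n/2\rfloor,\qquad \lambda=10\Big(1+\frac M{J\ell}\Big),\qquad \rho=4\sqrt{\lambda/n}.$$
Since $J\ell\ge Hd/6$,
$$\lambda\le60c\,\min\Big\{d,\ \frac{d^2H^2\zeta^2}{\Delta^2\log R}\Big\}.\tag{3}$$
In particular, $\rho\le1/16$ when $c$ is small. Let $\mathcal X$ now be a finite $\rho$-net of $S^{n-1}$, and let $q(y)$ be a nearest net point to $y$.

Independently for each $h\le J$, draw *centers* $z_{h,1},\dots,z_{h,\ell}$ i.i.d. from $\sigma$. Draw another $\ell$ i.i.d. uniform vectors, and map their span into the orthogonal complement of these centers by a uniformly random isometry. Call the images $v_{h,1},\dots,v_{h,\ell}$. Two facts will be used.

- Given the centers, each $v_{h,j}$ is uniform on the unit sphere of that complement, whose dimension is at least $n/2$.
- Without conditioning on the centers, the $v_{h,j}$ are i.i.d. uniform. Indeed, for each $h$ their joint law is rotation invariant, and their Gram matrix is that of i.i.d. uniform vectors.

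Let $\mathcal D$ be the set of pairs $(h,x)\in[J]\times\mathcal X$ with $\|x-z_{h,i}\|\le2\rho$ for some $i$.

**Lemma A.2.** Fix sets $\mathcal E_{\omega,h}\subseteq\mathcal X$ for $\omega\in\{0,1\}^M$ and $h\le J$. With probability at least $0.99$, every $\omega$ satisfies at least one of the following:

1. some $(h,x)\in\mathcal D$ has $x\in\mathcal E_{\omega,h}$;
2. at most $J\ell/5$ pairs $(h,j)$ have $q(v_{h,j})\in\mathcal E_{\omega,h}$.

*Proof.* Fix $\omega$. Call $h$ *heavy* if $\sigma(q^{-1}(\mathcal E_{\omega,h}))\ge e^{-\lambda}$.

Suppose at least $J/10$ stages are heavy. By Lemma C.1(c), each center of a heavy stage lies within $\rho$ of $q^{-1}(\mathcal E_{\omega,h})$, and hence within $2\rho$ of $\mathcal E_{\omega,h}$, except with probability $e^{-\lambda}$. So the first property fails with probability at most $e^{-\lambda J\ell/10}$.

Otherwise, heavy stages contribute fewer than $J\ell/10$ pairs to the count in the second property. Each remaining pair contributes independently with probability at most $e^{-\lambda}$. So the second property fails with probability at most $2^{J\ell}e^{-\lambda J\ell/10}$.

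Since $\lambda J\ell/10=M+J\ell$, a union bound over $\omega$ gives failure probability at most $(2/e)^{M+J\ell}\le0.01$. ∎

### A.4 Hiding a direction from the learner

Set $p_0=(\zeta/2)^{J-1}$, $L=\lfloor R/p_0\rfloor+1$ and $T=100J|\mathcal X|L$. The *null run* takes place in $\mathcal M_0$ and has $T$ blocks of $L$ episodes. Each block draws an independent uniform element of $\mathcal D$ and uses it as the initial state in all its episodes.

Let $\omega_t$ be the memory at the start of block $t$. Let $A_t$ be the event that the regret before block $t$ is at most $R\Delta$. By hypothesis, $\Pr[A_t]\ge2/3$.

Say that a block *explores* if at least one of its $L$ policies chooses action $1$ at the block's test state and stage, whether or not that state is reached. Let $\mathcal E^t_{\omega,h}$ be the set of $x$ for which block $t$ would explore in $\mathcal M_0$, starting from memory $\omega$ with initial state $(h,x)$. These sets depend only on the tape and the coins. They are therefore independent of the centers and of the $v_{h,j}$.

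Draw $(t^*,h^*,j^*)$ uniformly from $[T]\times[J]\times[\ell]$, and put $v=v_{h^*,j^*}$. The *alternative run* takes place in $\mathcal M_{h^*,v}$. It uses the initial states of the first $t^*-1$ null blocks, followed by one block with initial state $(h^*,q(v))$.

**Step 1: the alternative run is well defined.** The vector $v$ is orthogonal to the centers of stage $h^*$ and independent of all other centers. By Lemma C.1(a), its inner product with every center is at most $1/8$, except with probability $J\ell e^{-n/128}\le0.01$. On this event, $\langle v,x\rangle\le1/8+2\rho\le1/4$ throughout $\mathcal D$. Also $\langle v,q(v)\rangle\ge1-\rho\ge3/4$. So all the initial states belong to $\mathcal M_{h^*,v}$.

**Step 2: the new context is unlikely to be explored.** Let $I_t$ be the event that $\omega_t$ has the first property of Lemma A.2 for the sets $\mathcal E^t$. Condition on the tape, the coins, the centers and the earlier blocks. On $I_t$, null block $t$ explores with probability at least $1/(J|\mathcal X|)$.

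An exploring null block costs at least $2p_0\Delta$, so at most $L$ blocks both satisfy $A_t$ and explore. Hence
$$\sum_{t\le T}\Pr[A_t\cap I_t]\le J|\mathcal X|L,\qquad\text{and so}\qquad\Pr[A_{t^*}\cap I_{t^*}]\le0.01.$$
Apply Lemma A.2 conditionally on $t^*$, the tape and the coins. Its conclusion holds for all strings at once, including $\omega_{t^*}$. Since $(h^*,j^*)$ is independent and uniform,
$$\Pr\big[A_{t^*}\text{ and }q(v)\in\mathcal E^{t^*}_{\omega_{t^*},h^*}\big]\le0.01+0.01+0.2=0.22.$$

**Step 3: earlier feedback does not reveal $v$.** Consider the null episodes that begin with accumulated regret at most $R\Delta$. The regret of each is $2\Delta$ times the conditional probability that action $1$ is executed at a test state. The expected number of such executions is therefore at most $R/2+1\le R$.

Condition on the centers, the null run and $h^*$. Then $v$ is uniform on the sphere orthogonal to the centers of stage $h^*$. A context $x$ tested at that stage is within $2\rho$ of one of these centers. If $\eta=1/4$, then $|\langle v,x\rangle|\le\eta$ surely. Otherwise, Lemma C.1(a) and (3) give
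$$\Pr\big[|\langle v,x\rangle|>\eta\big]\le2\exp\Big(-\frac{n^2\eta^2}{256\lambda}\Big)\le\frac{0.01}R$$
when $c$ is small. So, except with probability $0.01$, every such execution at stage $h^*$ has $f_{h^*}(x)=0$. If $A_{t^*}$ also holds, the two runs coincide before block $t^*$.

**Step 4: conclusion.** With probability at least $2/3-0.24>1/3$, the alternative run is well defined, enters its last block with memory $\omega_{t^*}$, and has $q(v)\notin\mathcal E^{t^*}_{\omega_{t^*},h^*}$.

Feedback in the two MDPs agrees unless action $1$ is executed at a test state. Thus all $L$ policies of the last block choose action $0$. Each loses at least $p_0\Delta$, and the regret exceeds $R\Delta$.

The alternative MDP and its initial states were drawn independently of the tape and the coins. By averaging, some fixed valid choice has $\Pr[\mathrm{Regret}(K)>R\Delta]>1/3$. This contradiction proves (2). ∎

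## Appendix B: Proof of Theorem 5.2

Since $1\le B/\varepsilon\le10^6d/\beta^3$, the definitions of $\Lambda$ and $m$ give
$$\Lambda\ge10^4H^2d\,(B/\varepsilon)^4,\qquad \Lambda\ge4\cdot10^8d^2\beta^{-4},\qquad H\zeta\le\varepsilon/4\le\Delta/16.\tag{4}$$

### B.1 Reliability of the detector

**Lemma B.1.** Let $N\ge4\cdot10^8d^2\beta^{-4}$ and $\kappa\le N^{-2}$. Fix an infinite sequence of states $s_1,s_2,\dots$ and a vector $e$ with $\|e\|\le B$. Then `Detect`$(N)$ flags at most $N$ times. Let $x_i$ be the feature selected at a flagged time $i$. With probability at least $1-2(N+1)\exp(-m)$, every unflagged time $t$ with
$$\sum_{\text{flagged }i<t}\langle e,x_i\rangle^2\le9N\varepsilon^2\tag{5}$$
satisfies $\max_a|\langle e,\phi(s_t,a)\rangle|\le\Delta/4$.

*Proof.* Rounding changes $U$ by at most $\xi=\kappa\sqrt{dm}$ in Frobenius norm and does not increase that norm. The parameters satisfy
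$$F/\tau=100\sqrt d/\beta,\qquad \gamma\le\tau,\qquad 8F\xi\le\gamma^2,\qquad N\gamma^2\le4\cdot10^{-4}\beta^2m.\tag{6}$$
Initially $\|U\|_F\le F$. Each flag lowers $\|U\|_F^2$ by at least $2\gamma\tau-\gamma^2\ge\gamma\tau$. So there are at most $F^2/(\gamma\tau)=N$ flags.

Call $t$ *dangerous* if some feature $x^*$ of $s_t$ has $|\langle e,x^*\rangle|>\Delta/4$. If the conclusion fails, then it fails at the first unflagged dangerous time, because the sum in (5) is nondecreasing. That time is among the first $N+1$ dangerous times. It therefore suffices to bound the failure probability at one fixed dangerous time $t$ by $2\exp(-m)$.

Put $\hat e=e/\|e\|$ and $b=\Delta/(4\|e\|)$. Then $b\ge\beta$ and $|\langle\hat e,x^*\rangle|>b$. Let $U_i$ be the sketch just before time $i$. Call an initialization $G$ *failing* if $\|G\|_{\rm op}\le4\sqrt d$, time $t$ is unflagged, and (5) holds.

**Step 1: the component along $\hat e$ barely moves.** Let $G$ be failing. Before rounding, a flagged update multiplies $U_i$ by $I-\gamma_ix_ix_i^\top$, where $\gamma_i=\gamma/\|U_i^\top x_i\|\le\gamma/\tau\le1$.

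For a unit vector $y\in\mathbb R^m$, this lowers $\|U_iy\|^2$ by at least $\gamma_i\langle x_i,U_iy\rangle^2$. Each rounding raises it by at most $2F\xi$. Summing over flagged times,
$$\sum_i\gamma_i\langle x_i,U_iy\rangle^2\le16d+2F\xi(N+1)\le25d.$$
By (5), $\sum_{i<t}\gamma_i\langle\hat e,x_i\rangle^2\le\big(3\varepsilon F/(\tau\|e\|)\big)^2$. Up to rounding errors, $\hat e^\top(G-U_t)y$ equals $\sum_{i<t}\gamma_i\langle\hat e,x_i\rangle\langle x_i,U_iy\rangle$. Cauchy–Schwarz and (6) now give
$$\|(U_t-G)^\top\hat e\|\le\frac{3\varepsilon F}{\tau\|e\|}\cdot5\sqrt d+(N+1)\xi\le\big(0.006\,b\beta+10^{-4}\beta^2\big)\sqrt m\le\frac{b^2\sqrt m}{160}.\tag{7}$$

**Step 2: two runs do not separate.** The update at time $i$ is a subgradient step of size $\gamma$ for the convex function
$$U\mapsto\max\Big\{0,\ \max_a\|U^\top\phi(s_i,a)\|-\tau\Big\}.$$
The subgradient has Frobenius norm at most $1$, and it is zero at unflagged times.

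Consider runs started from $G$ and $G'$, with subgradients $S_i$ and $S_i'$. Convexity gives $\langle S_i-S_i',U_i-U_i'\rangle\ge0$. So a step raises $\|U_i-U'_i\|_F^2$ by at most $4\gamma^2$, and rounding raises it by at most $8F\xi\le\gamma^2$. At most $2N$ times are flagged in either run. Including the initial rounding,
$$\|U_t-U_t'\|_F^2\le\|G-G'\|_F^2+11N\gamma^2\le\|G-G'\|_F^2+\beta^2m/200.\tag{8}$$

**Step 3: few initializations fail.** Suppose $G$ and $G'$ both fail, and $G-G'=\hat ez^\top$ with $\|z\|\ge\sqrt m/5$. Let $Y=U_t-U_t'$. By (7), $\|Y^\top\hat e-z\|\le b^2\sqrt m/80$. Combining this with (8),
$$\|Y-\hat ez^\top\|_F^2=\|Y\|_F^2-2\langle Y^\top\hat e,z\rangle+\|z\|^2\le\frac{\beta^2m}{200}+\frac{b^2\sqrt m\,\|z\|}{40}\le\frac{b^2\|z\|^2}4.$$
Therefore
$$\|Y^\top x^*\|\ge b\|z\|-b\|z\|/2\ge\beta\sqrt m/10>2\tau.$$
This is impossible, since neither run flags time $t$.

For an unconditioned Gaussian matrix, $G^\top\hat e$ is standard Gaussian and independent of $(I-\hat e\hat e^\top)G$. Given the latter, we have shown that the failing values of $G^\top\hat e$ lie in a ball of radius $\sqrt m/5$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi\mathrm e/m)^{m/2}$, where $\mathrm e=\exp(1)$. So the failing values have Gaussian measure at most $(\sqrt{\mathrm e}/5)^m\le\exp(-m)$. By Lemma C.2, conditioning on the operator norm at most doubles this probability. ∎

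### B.2 Progress in one epoch

**Lemma B.2.** Condition on the history at the start of an epoch, and suppose $e_h=w_h^*-w_h$ has norm at most $B$ for every $h$. Except with probability $H(2\Lambda^H+4)\exp(-m)$, both of the following hold:

1. every action played at an unflagged state during the epoch is optimal;
2. if the epoch ends, each update of a weight $w_h$ lowers $\|e_h\|^2$ by at least $\varepsilon^2/4$.

*Proof.* **Step 1: the detectors succeed.** Imagine continuing the epoch forever with the weights frozen. The states at stage $h$ are then determined by the initial states, the transition randomness and detectors $1,\dots,h-1$. They are independent of the initialization of detector $h$. So Lemma B.1 applies conditionally, with $e=e_h$. The actual epoch is a prefix of this process. Assume that the lemma's conclusion holds at every stage.

**Step 2: the predictions are accurate.** Fix $h$, write $N=N_h$ and $e=e_h$, and index the episodes flagged at stage $h$ by $i$. The Bellman equations decompose the label as
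$$y_i=\langle e,x_i\rangle+b_i+\nu_i-\chi_i,$$
where, along the trajectory of that episode,

- $b_i=Q_h^*(s_h,a_h)-\langle w_h^*,x_i\rangle$, so $|b_i|\le2H\zeta$ by (1);
- $\nu_i=\sum_{j\ge h}\big(V^*_{j+1}(s_{j+1})-[\mathbb P_jV^*_{j+1}](s_j,a_j)\big)$ has conditional mean zero, and $|\nu_i|\le H^2$;
- $\chi_i=\sum_{j>h}\Delta_j(s_j,a_j)$ lies in $[0,H^2]$.

Let $\psi_i=\langle e,x_i\rangle-p_i$. It is determined when $a_h$ is chosen, and $|\psi_i|\le2B$. By the maximal Azuma–Hoeffding inequality and (4), every partial sum satisfies $|\sum_i\nu_i\psi_i|\le N\varepsilon^2/8$, except with probability
$$2\exp\Big(-\frac{N\varepsilon^4}{512B^2H^4}\Big)\le2\exp(-m).$$
Assume this too at every stage. The total failure probability is as claimed.

We have $|y_i-p_i|\le4B$, and rounding moves $u_h$ by at most $B/N$. So update $i$ changes $\|u_h-e\|^2$ by at most $-2N^{-1/2}(y_i-p_i)\psi_i+20B^2/N$. Telescoping over any prefix gives $\sum_i(y_i-p_i)\psi_i\le11B^2\sqrt N$. Substituting $y_i-p_i=\psi_i+b_i+\nu_i-\chi_i$ and using $|b_i\psi_i|\le(\psi_i^2+b_i^2)/2$, we obtain
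$$\frac12\sum_i\psi_i^2\le11B^2\sqrt N+2NH^2\zeta^2+\frac{N\varepsilon^2}8+2B\sum_i\chi_i.$$

Suppose all unflagged actions so far in the epoch were optimal. Then $\chi_i>0$ requires a flag at a later stage, so $\sum_i\chi_i\le H^2\sum_{j>h}N_j\le2H^2N/\Lambda$. By (4), each of the four terms is at most $N\varepsilon^2/8$. Hence
$$\sum_i\psi_i^2\le N\varepsilon^2.\tag{9}$$

**Step 3: unflagged actions are optimal.** Let $P=\frac1N\sum_ip_i^2$ and $g=\frac1N\sum_ip_ix_i$ be the unrounded accumulators. The stored value $P_h$ lies in $[P-\varepsilon^2,P]$, because $N\kappa\le\varepsilon^2$.

We use induction on the episodes of the epoch. At the start of an episode, (9) holds by the induction hypothesis, and $P\le4\varepsilon^2$ because the epoch has not ended. Since $\langle e,x_i\rangle=p_i+\psi_i$, the triangle inequality gives (5).

At an unflagged state, Lemma B.1, (1) and (4) then show that $\langle w_h,\phi(s,a)\rangle$ is within $3\Delta/8$ of $Q^*_h(s,a)$ for every $a$. The greedy action has gap at most $3\Delta/4$, so it is optimal. This applies to every stage and completes the induction.

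**Step 4: updates make progress.** If $w_h$ is updated, then (9) holds and $P\ge3\varepsilon^2$. Cauchy–Schwarz gives $\|g\|^2\le P$ and $\langle e,g\rangle\ge P-\varepsilon\sqrt P$. Thus
$$\|e-g/2\|^2\le\|e\|^2-\sqrt P\big(\tfrac34\sqrt P-\varepsilon\big)\le\|e\|^2-\varepsilon^2/2.$$
Rounding moves the new weight by at most $(N+1)\kappa\sqrt d\le\varepsilon^2/(12B)$. This adds at most $\varepsilon^2/4$ to the squared error. The new weight is within $B$ of $w_h^*$, so it is not reset. ∎

### B.3 From epochs to constant regret

Initially $\|e_h\|\le B$ for every $h$. Apply Lemma B.2 successively to the first $\Lambda$ epochs. Since $\log\Lambda=O(\iota)$, the choice of $m$ bounds the total failure probability by $\delta/2$.

Outside this event, every completed epoch lowers $\sum_h\|e_h\|^2$ by at least $\varepsilon^2/4$. There are therefore at most $1+4HB^2/\varepsilon^2\le\Lambda$ epochs. Each has at most $\sum_hN_h\le2\Lambda^H$ flags.

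Let $I_k$ indicate that episode $k$ contains a suboptimal action. We have shown that $\sum_kI_k\le2\Lambda^{H+1}$. Let $q_k$ be the conditional mean of $I_k$ given the past and $\pi^k$. The regret of episode $k$ is at most $Hq_k$.

The process $\exp\big(\sum_{k\le K}(q_k/2-I_k)\big)$ is a nonnegative supermartingale. By Ville's inequality, except with a further probability $\delta/2$,
$$\mathrm{Regret}(K)\le H\sum_{k\le K}q_k\le2H\big(2\Lambda^{H+1}+\log(2/\delta)\big)\quad\text{for all }K.$$
As $\log(1/\delta)\le m\le d$, this is $(2dHB/\Delta)^{O(H)}$.

Finally, the algorithm stores $O(Hdm)$ numbers. Each is a multiple of $\kappa$ of magnitude $O(d+B^2)$, and so takes $O(H\iota)$ bits. ∎

## Appendix C: Auxiliary Lemmas

For $A\subseteq S^{n-1}$, let $A_t$ be the set of points of the sphere within Euclidean distance $t$ of $A$.

**Lemma C.1.** Let $A$ be measurable and $t>0$.

(a) (Ball, 1997, Lemma 2.2.) For a unit vector $y$, $\sigma\{v:\langle v,y\rangle\ge t\}\le e^{-nt^2/2}$.

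(b) (Matoušek, 2002, Theorem 14.1.1.) If $\sigma(A)\ge1/2$, then $\sigma(A_t)\ge1-2e^{-nt^2/2}$.

(c) If $\lambda\ge1$, $\sigma(A)\ge e^{-\lambda}$ and $\rho=4\sqrt{\lambda/n}$, then $\sigma(A_\rho)\ge1-e^{-\lambda}$.

*Proof of (c).* Suppose $\sigma(A_{\rho/2})<1/2$. Applying (b) to the complement of $A_{\rho/2}$, with $t$ increasing to $\rho/2$, gives $\sigma(A)\le2e^{-2\lambda}<e^{-\lambda}$. This is a contradiction, so $\sigma(A_{\rho/2})\ge1/2$. Applying (b) to $A_{\rho/2}$ with $t=\rho/2$ proves the claim. ∎

**Lemma C.2** (Vershynin, 2018, Theorem 7.3.1). A standard Gaussian $d\times m$ matrix satisfies $\mathbb E\|G\|_{\rm op}\le\sqrt d+\sqrt m$. For $m\le d$, Markov's inequality therefore gives $\Pr[\|G\|_{\rm op}\le4\sqrt d]\ge1/2$.
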